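\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\II}{\mathrm{MI}^{\downarrow}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fb}{\bar F}

\title{An Exact Variational Framework for Federated\\ Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational estimators of mutual information (MI) are justified for IID data. In federated learning each batch comes from a single client, and an average of local objectives can report dependence that the pooled data do not have. We determine how much pooled MI can be certified by an objective that must remain a lower bound for every population of clients. On arbitrary standard Borel spaces, the supremum over averages of local objectives is exactly the intrinsic information of Maurer and Wolf, with the client in the role of the eavesdropper. It is given by a new Donsker--Varadhan formula in which each client evaluates the least favorable of finitely many critics, and a Dirichlet process version of this formula is a lower bound at every batch size. We then let the server aggregate $m$ real statistics, exactly and adaptively. Deterministic protocols gain at most $\ln(m+1)$ nats, and this is sharp. For Dirichlet clients with concentration $\alpha$ and a fixed positive mean table on a finite alphabet, the optimal remaining loss is $(2\alpha)^{-1}\sum_{k>m}\rho_k+o(1/\alpha)$, where the $\rho_k$ are the canonical correlations. For Gaussian clients with random means, we locate the level of heterogeneity at which local objectives certify nothing. Public randomness removes these barriers: if the population is fixed before the seed is drawn and the critic is suitably chosen, one exactly aggregated random statistic approaches the full MI in expectation, with variance $\pi^2/2$.
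\end{abstract}

\section{Introduction}

Mutual information (MI) measures dependence of any form, and lower bounds on it are standard training objectives for encoders and generative models \citep{belghazi,poole}. A critic is fitted to separate observed pairs from re-paired ones, and the resulting value is read as information that the data contain. This reading assumes that a batch is an independent and identically distributed (IID) sample from the distribution of interest.

Recently, \citet{fazeliasl} proposed a Bayesian nonparametric estimator, DPMINE, which evaluates the variational bound under a Dirichlet process (DP) posterior. They identify the IID assumption as its limitation and leave the extension to federated learning open. The obstacle is not peculiar to their estimator. A federated server averages objectives computed on different distributions, and MI is neither convex nor concave in the distribution. The average can therefore be positive when the pooled variables are independent. Particular repairs are known \citep{louizos,jing}, but to our knowledge no earlier result says what the best repair can achieve.

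In this paper, we answer that question for objectives that are \emph{valid}, meaning that they bound the pooled MI from below whichever clients take part. The supremum over valid averages of local objectives is the \emph{intrinsic information}, a quantity introduced in cryptography to bound secret-key rates \citep{maurer}. We give a Donsker--Varadhan (DV) formula for it and a DP-based estimator of that formula. With $K$ distinct clients, local batches of size $2K$ already give the same supremum, while batches of size $2K-1$ may not.

The intrinsic information can be far below the pooled MI, so we next ask what communication buys. A deterministic protocol that aggregates $m$ real numbers exceeds the intrinsic information by at most $\ln(m+1)$ nats. This holds even with unlimited local data and infinite precision, so it is a different barrier from the logarithmic limit in the sample size \citep{mcallester}. In contrast, one random statistic and a suitable critic approach the full MI in expectation, provided that aggregation is exact and the population does not react to the random seed.

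We apply the framework to two models of heterogeneity. For Dirichlet clients on a finite alphabet, with a positive mean table and large concentration, each shared statistic removes one canonical correlation from the leading term of the loss. No nonlinear or adaptive deterministic choice does better. For Gaussian clients with random means, we find the threshold at which the intrinsic information vanishes. Beyond it, and for weak correlations, certifying a fixed fraction of the MI deterministically takes a number of statistics proportional to the dimension.

Section~\ref{sec:back} reviews variational bounds and their federated versions. Section~\ref{sec:main} presents the general theory, Section~\ref{sec:models} treats the two models, and Section~\ref{sec:conc} concludes. Notation, proofs and limitations are collected in the Appendix.

\section{Fundamentals of Mutual Information Inference and Applications in Federated Learning}\label{sec:back}

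\subsection{Mutual information}

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and let $\mathcal M$ be the set of probability laws on $\mathcal Z=\mathcal X\times\mathcal Y$. For $P\in\mathcal M$ we write $P(T)=\int T\,dP$ and $\MI(P)=\KL(P,P_X\otimes P_Y)$. For every bounded measurable critic $T$,
\begin{equation}\label{eq:dv}
P(T)+1-(P_X\otimes P_Y)(e^T)\;\le\;P(T)-\ln (P_X\otimes P_Y)(e^T)\;\le\;\MI(P).
\end{equation}
The left side is the bound of \citet{nguyen}. The middle term is the DV bound \citep{donsker}, on which MINE is based \citep{belghazi}.

Given a batch $Z_{1:n}$ with empirical law $F_n$ and a prior $\mathrm{DP}(a,H)$, DPMINE replaces $F_n$ by the finite posterior representation of \citet{ishwaran},
\begin{equation}\label{eq:pos}
F_N^{\rm Pos}=\sum_{i=1}^NJ_i\,\delta_{Z_i^{\rm Pos}},\qquad
J_{1:N}\sim\mathrm{Dirichlet}\Big(\frac{a+n}N,\dots,\frac{a+n}N\Big),\qquad
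Z_i^{\rm Pos}\overset{\rm IID}\sim\frac{aH+nF_n}{a+n},
\end{equation}
where the weights are independent of the atoms.

\subsection{Interactions between federated learning and mutual information}

Federated averaging optimizes a weighted mean of local objectives \citep{mcmahan}, and secure aggregation reveals only sums over clients \citep{bonawitz}. The closest work to ours is that of \citet{louizos}. They observe that local contrastive learning bounds the MI conditional on the client. They recover a bound on the pooled MI by adding client-classification losses and the entropy of the client weights. \citet{jing} instead share correlation matrices of the features to optimize a global spectral contrastive loss. Both papers construct particular objectives and do not characterize what is attainable.

The intrinsic information of $X$ and $Y$ given a third variable is the least conditional MI obtainable by randomly processing that variable \citep{maurer}. For finite alphabets the minimum is attained \citep{christandl}; see \citet{pauwels} for its current role in key agreement.

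Several of our tools are borrowed. The separation step in Lemma~\ref{lem:dual} is the duality of Bayesian persuasion \citep{dworczak}. The number $2K$ also governs the determination of mixtures from grouped samples \citep{vandermeulen}. Lemma~\ref{lem:cells} is a version of the bisection method of convex geometry \citep{lovasz,gromov,fradelizi}. Estimating a norm from random projections goes back to \citet{alon} and \citet{indyk}. Our contribution consists of the finite-menu DV formula and the characterizations of federated MI bounds that follow.

\section{An optimal federated MI bound and its extension to shared statistics}\label{sec:main}

\subsection{Federations and valid objectives}

A \emph{federation} is a probability measure $\mu$ on $\mathcal M$. A client is a draw $F\sim\mu$, and its data are IID from $F$. A batch is thus exchangeable, with de Finetti measure $\mu$. The target is the MI of the pooled law $\Fb_\mu=\int F\,\mu(dF)$.

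Let $F\sim\mu$ and $(X,Y)\mid F\sim F$. The intrinsic information of the federation is
\begin{equation}\label{eq:ii}
\II(\mu)=\inf_U\ \MI(X,Y\mid U),
\end{equation}
where $U$ takes values in a standard Borel space and is conditionally independent of $(X,Y)$ given $F$. One can view $U$ as a randomized grouping of the clients. A constant $U$ gives the pooled MI, and $U=F$ gives the average local MI.

A bounded measurable function $c:\mathcal M\to\R$ is a \emph{valid local objective} if
\begin{equation}\label{eq:valid}
\int c\,d\nu\le\MI(\Fb_\nu)\qquad\text{for every federation }\nu.
\end{equation}
Let $C_0(\mu)$ be the supremum of $\int c\,d\mu$ over all valid $c$. This allows each client to know its own law exactly. Let $V_n(\mu)$ be the same supremum restricted to objectives computed from a batch of size $n$, that is, to $c(F)=F^{\otimes n}(\ell)$ with $\ell:\mathcal Z^n\to\R$ bounded and measurable.

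\begin{remark}
Condition \eqref{eq:valid} is the federated form of the requirement that \eqref{eq:dv} hold for every $P$. It is the natural condition when the participating population is unknown. The supremum accounts for training: optimizing over any family of valid objectives, for any number of rounds, produces a value of at most $C_0(\mu)$.
\end{remark}

\begin{remark}
The local DV objective is not valid. Take three clients with weights $\frac12,\frac14,\frac14$. The first is uniform on $\{(0,0),(1,1)\}$, and the others are point masses at $(0,1)$ and $(1,0)$. The pooled variables are independent. Yet for the critic $T=-t\,\mathbf 1\{x\ne y\}$, the average DV value tends to $\frac12\ln2$ as $t\to\infty$.
\end{remark}

\subsection{A Donsker--Varadhan formula for intrinsic information}

\paragraph{Population representation:}
A \emph{menu} is a finite list $T_{1:L}$ of bounded measurable critics. Its normalizer is
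\[
\Lambda(T_{1:L})=\sup_{Q=Q_X\otimes Q_Y}\ \min_{l\le L}\ \ln Q(e^{T_l}),
\]
where the supremum runs over all product laws. It does not depend on the data. Each client reports the least favorable critic on the menu, and the server averages:
\begin{equation}\label{eq:fed}
\mathcal L^{\rm Fed}_\mu(T_{1:L})=\int\min_{l\le L}F(T_l)\,\mu(dF)-\Lambda(T_{1:L}).
\end{equation}

\paragraph{DP-based representation:}
With a finite batch, a client draws \eqref{eq:pos}, removes the prior mean, and reports
\begin{equation}\label{eq:dpfed}
\mathcal L^{\rm DPFed}(T_{1:L})=\min_{l\le L}\Big\{\frac{a+n}{n}\sum_{i=1}^NJ_i\,T_l(Z_i^{\rm Pos})-\frac an\,H(T_l)\Big\}-\Lambda(T_{1:L}).
\end{equation}

The first theorem shows that \eqref{eq:fed} is valid and that no local objective can improve on its supremum.

\begin{theorem}[Exact value]\label{thm:main}
For every federation $\mu$ on standard Borel spaces,
\[
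\lim_{n\to\infty}V_n(\mu)=C_0(\mu)=\II(\mu)=\sup_{L,\,T_{1:L}}\mathcal L^{\rm Fed}_\mu(T_{1:L}).
\]
The common value may be infinite. If $\mathcal X$ and $\mathcal Y$ are compact metric spaces, the critics may be restricted to any uniformly dense family of continuous functions.
\end{theorem}

In particular, on compact Euclidean domains, menus of neural networks suffice. The formula also supplies lower bounds on the intrinsic information, whereas definition \eqref{eq:ii} directly supplies only upper bounds.

\begin{theorem}[Validity and consistency]\label{thm:dp}
Fix $a\ge0$ and $H\in\mathcal M$. Let $\E_\mu$ average over the client, its batch and the posterior draw.
\begin{itemize}
\item[$i.$] For all $n,N\ge1$, every menu and every federation, $\E_\mu\mathcal L^{\rm DPFed}\le\mathcal L^{\rm Fed}_\mu\le\II(\mu)\le\MI(\Fb_\mu)$.
\item[$ii.$] If $|T_l|\le\beta$ for all $l$, then
\[
\mathcal L^{\rm Fed}_\mu-\E_\mu\mathcal L^{\rm DPFed}\le\beta\sqrt{L\Big[\frac1n+\Big(1+\frac an\Big)^2\Big(\frac1N+\frac1{a+n}\Big)\Big]}.
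\]
Consequently, the supremum of $\E_\mu\mathcal L^{\rm DPFed}$ over menus tends to $\II(\mu)$ as $n,N\to\infty$.
\end{itemize}
\end{theorem}

For finitely many clients, a finite batch is enough, whatever the size of the MI.

\begin{theorem}[Batch size]\label{thm:batch}
Let $K\ge1$.
\begin{itemize}
\item[$i.$] If $\mu$ is supported on $K$ client laws, then $V_{2K}(\mu)=\II(\mu)$.
\item[$ii.$] There is a federation of $K$ clients with binary $X$ and $Y$ for which $V_{2K-1}(\mu)<\II(\mu)$.
\end{itemize}
\end{theorem}

\subsection{Embedding shared statistics in the objective}

A \emph{deterministic protocol with $m$ shared statistics} runs as follows on a federation $\nu$. For $j=1,\dots,m$, the server chooses a bounded measurable $g_j:\mathcal M\to\R$, depending on the earlier answers, and receives the exact average $s_j=\int g_j\,d\nu$. It then chooses a bounded measurable $c:\mathcal M\to\R$, depending on $s_{1:m}$, and outputs $B(\nu)=\int c\,d\nu$. This includes every function of $m$ aggregated numbers. The protocol is valid if $B(\nu)\le\MI(\Fb_\nu)$ for all $\nu$. Let $C_m(\mu)$ be the supremum of $B(\mu)$ over valid protocols. For $m=0$ this agrees with the earlier definition.

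\begin{theorem}[Logarithmic law]\label{thm:log}
Let $m\ge0$.
\begin{itemize}
\item[$i.$] For every federation, $\II(\mu)\le C_m(\mu)\le\II(\mu)+\ln(m+1)$.
\item[$ii.$] For every $t\ge0$, some federation on finite alphabets has $\II(\mu)=t$ and $C_m(\mu)=t+\ln(m+1)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:id}
The proof of the upper bound only changes the mixing measure over existing clients. It applies verbatim when $g_j$ and $c$ also depend on a client identifier. The bound of \citet{louizos} has this form with $m=K-1$, because it uses the entropy of the $K$ client weights. Likewise, sharing one $p\times p$ feature matrix can raise a valid bound above the intrinsic information by at most $\ln(p^2+1)$.
\end{remark}

Closing a gap of $\Delta$ nats deterministically therefore takes at least $e^\Delta-1$ statistics. Randomization changes this. Let $\phi_1:\mathcal X\to\R^p$ and $\phi_2:\mathcal Y\to\R^p$ be bounded measurable features, and let $T$ be a bounded critic with
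\begin{equation}\label{eq:feat}
e^{T(x,y)}=\langle\phi_1(x),\phi_2(y)\rangle.\qquad\text{Put}\quad\phi(x,y)=\tfrac12\big(\phi_1(x)+\phi_2(y)\big).
\end{equation}
The server broadcasts independent vectors $\xi_1,\dots,\xi_m\sim N(0,I_p)$, aggregates $s_j=\langle\xi_j,\Fb_\nu(\phi)\rangle$, and outputs
\[
B(\nu)=\Fb_\nu(T)-\ln\sum_{j=1}^ms_j^2+\psi(m/2)+\ln2,
\]
where $\psi$ is the digamma function.

\begin{theorem}[Random sketch]\label{thm:sketch}
Let $m\ge1$, and let the federation $\nu$ be fixed before $\xi_{1:m}$ are drawn.
\begin{itemize}
\item[$i.$] For all features satisfying \eqref{eq:feat}, $\E B(\nu)\le\MI(\Fb_\nu)$. The error $B(\nu)-\E B(\nu)$ is distributed as $\E\ln\chi_m^2-\ln\chi_m^2$. Its variance is $\psi'(m/2)$, which equals $\pi^2/2$ for $m=1$.
\item[$ii.$] For every $P\in\mathcal M$ and $b<\MI(P)$, there are such features with $\E B(\nu)>b$ for every $\nu$ whose pooled law is $P$.
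\end{itemize}
\end{theorem}

\begin{remark}
With finite data, let $\hat P$ be any random law with mean $\Fb_\nu$, independent of $\xi_{1:m}$. Then $\hat P(T)+1-m^{-1}\sum_j\langle\xi_j,\hat P(\phi)\rangle^2$ is still a lower bound in expectation. This follows from \eqref{eq:dv}, from $\E\|\hat P(\phi)\|^2\ge\|\Fb_\nu(\phi)\|^2$, and from inequality \eqref{eq:polar} in the Appendix.
\end{remark}

\section{Analytical results for two models of heterogeneity}\label{sec:models}

\subsection{Dirichlet clients}

Dirichlet draws are a common way to simulate heterogeneous clients \citep{hsu}. Here we take $\mu=\mathrm{DP}(\alpha,P)$, so that the pooled law is $P$ and the clients become more alike as $\alpha$ grows. On finite alphabets with $P>0$, the singular value decomposition gives
\begin{equation}\label{eq:svd}
\frac{P(x,y)}{P_X(x)P_Y(y)}=1+\sum_{k=1}^R\rho_kf_k(x)\tilde f_k(y),\qquad 1\ge\rho_1\ge\dots\ge\rho_R>0.
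\end{equation}
Here $R=\operatorname{rank}(P)-1$, the $\rho_k$ are the canonical correlations, and $(f_k)$ and $(\tilde f_k)$ are centered orthonormal families in $L^2(P_X)$ and $L^2(P_Y)$.

\begin{theorem}[Dirichlet clients]\label{thm:dir}
Let $\mu_\alpha=\mathrm{DP}(\alpha,P)$ and $m\ge0$.
\begin{itemize}
\item[$i.$] On any standard Borel spaces, $C_m(\mu_\alpha)\le\psi(\alpha+1)-\psi(1)+\ln(m+1)$.
\item[$ii.$] On finite alphabets with $P>0$, and for every $\alpha>0$, $C_m(\mu_\alpha)=\MI(P)$ if and only if $m\ge R$.
\item[$iii.$] On finite alphabets with $P>0$ and $m$ fixed, as $\alpha\to\infty$,
\[
\MI(P)-C_m(\mu_\alpha)=\frac1{2\alpha}\sum_{k=m+1}^R\rho_k+o(1/\alpha).
\]
\end{itemize}
\end{theorem}

Without sharing, the price of heterogeneity is thus governed by the sum of all canonical correlations. The harder direction of $iii$ is the converse, since the statistics may be arbitrary nonlinear functions of the client's law and may change with $\alpha$.

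\subsection{Gaussian clients}

Let $0<\rho<1$ and $\tau>0$. Each client has a mean $(\theta_X,\theta_Y)\sim N(0,\tau I_{2d})$. Given this mean, the $d$ pairs $(X_k,Y_k)$ are independent and Gaussian, with unit variances and correlation $\rho$. The pooled correlation is $r=\rho/(1+\tau)$, and $\MI(\Fb_\mu)=-\frac d2\ln(1-r^2)$.

\begin{theorem}[Gaussian clients]\label{thm:gauss}
For this federation and every $d\ge1$:
\begin{itemize}
\item[$i.$] $\II(\mu)=0$ if and only if $\tau\ge2\rho$.
\item[$ii.$] If $\tau\ge2\rho$, then for all $m\ge0$,
\[
C_m(\mu)\le\min\Big\{\ln(m+1),\ \frac{m\,r^2}{2(1-r)^2}\Big\}\le\frac md\cdot\frac{\MI(\Fb_\mu)}{(1-r)^2}.
\]
\end{itemize}
\end{theorem}

For example, take $\rho=0.01$, $\tau=0.02$ and $d=10^6$. Every client holds about $50$ nats and the pooled data hold about $48$. No valid local objective has a positive value, and a thousand deterministic statistics certify less than $0.05$ nats. By Theorem~\ref{thm:sketch}, one random statistic can approach the full pooled MI in expectation.

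\section{Concluding remarks}\label{sec:conc}

We have characterized what valid variational MI bounds can achieve with non-IID clients. Averages of local objectives reach the intrinsic information and no more, and the DP objective \eqref{eq:dpfed} approaches that value. Deterministic sharing adds at most a logarithmic amount, while a random sketch can approach the whole pooled MI in expectation. A federated extension of DPMINE that is to be both valid and tight for every population must therefore go beyond averaging local losses.

Two directions remain open. One is to find expressive menus whose normalizer is cheap to compute. The other is to determine how many clients and observations are needed to learn a nearly optimal menu or sketch.

\appendix

\section{Notations}

\begin{itemize}
\item $\mathcal M$: the laws on $\mathcal Z$. $\mathfrak F$: the federations, that is, the laws on $\mathcal M$.
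\item $\mu_U$: the conditional law of the client $F$ given $U$. For $U$ as in \eqref{eq:ii}, $\E\mu_U=\mu$ and $\MI(X,Y\mid U)=\E\,\MI(\Fb_{\mu_U})$.
\item $\sigma_k(\Sigma)$: the $k$th largest eigenvalue of $\Sigma$. $\mathcal W_2$: the quadratic Wasserstein distance.
\end{itemize}

\section{Theoretical proofs}

\subsection{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Every standard Borel space is Borel isomorphic to a compact metric space. On such a space, $\KL(P,Q)=\sup_T\{P(T)-\ln Q(e^T)\}$ with $T$ continuous. Also $\MI(P)\le\KL(P,Q)$ for every product law $Q$.
\item[(F2)] The mean of an integrable random vector in $\R^k$ lies in the convex hull of any set that almost surely contains its values.
\item[(F3)] Let $\xi\sim\lambda$, where $\lambda$ is a standard Gaussian law conditioned on a convex set with nonempty interior. Then $\Cov(\xi)\preceq I$ \citep{brascamp}. For every law $\lambda'$, $\mathcal W_2^2(\lambda',\lambda)\le2\KL(\lambda',\lambda)$; this is Talagrand's inequality for uniformly log-concave laws \citep[see][]{otto,cordero}. Finally, $(\E|\zeta|)^2\ge\kappa\,\E\zeta^2$ for every affine function $\zeta$ of $\xi$, with an absolute constant $\kappa>0$ \citep{borell}.
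\end{itemize}

Run a protocol on $\mu$, and let $g=(g_1,\dots,g_m)$ and $c$ be the functions it selects. Say that $\nu$ \emph{matches} $\mu$ if $\int g\,d\nu=\int g\,d\mu$. By induction over the rounds, the protocol selects the same functions on $\nu$, so $B(\nu)=\int c\,d\nu$. Hence, for a valid protocol and a finite mixture $\mu=\sum_i\pi_i\nu_i$ in which every $\nu_i$ matches $\mu$,
\begin{equation}\label{eq:match}
B(\mu)\le\sum_i\pi_i\,\MI(\Fb_{\nu_i}).
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
Let $\mathcal X$ and $\mathcal Y$ be compact metric spaces. The infimum in \eqref{eq:ii} is attained. For every $b<\II(\mu)$, there is a valid, weakly continuous $c$ with $\int c\,d\mu>b$.
\end{lemma}

\begin{proof}
In their weak topologies, $\mathcal M$, $\mathfrak F$ and the set of laws on $\mathfrak F$ are compact and metrizable. By (F1), $G(\nu)=\MI(\Fb_\nu)$ is a supremum of continuous functions, so it is lower semicontinuous. For $U$ as in \eqref{eq:ii}, the law $\Pi$ of $\mu_U$ has barycenter $\mu$. Conversely, any $\Pi$ with barycenter $\mu$ arises by drawing $U\sim\Pi$ and then $F\sim U$. Therefore
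\[
\II(\mu)=\inf\Big\{\int G\,d\Pi:\ \Pi\text{ has barycenter }\mu\Big\}.
\]
The barycenter map is continuous and $\Pi\mapsto\int G\,d\Pi$ is lower semicontinuous. So the infimum is attained, and the sublevel sets of $\II$ are continuous images of compact sets. Thus $\II$ is lower semicontinuous. It is also convex, nonnegative and finite somewhere. By the Fenchel--Moreau theorem, it is the supremum of its continuous affine minorants. These have the form $\nu\mapsto\int c\,d\nu$ with $c$ continuous, and they are valid because $\II\le G$.
\end{proof}

\begin{lemma}[Convex cells]\label{lem:cells}
Let $\xi\sim\lambda$ on $\R^D$ be as in (F3). Let $0\le m<D$, let $g:\R^D\to\R^m$ be bounded and measurable, and let $\varepsilon>0$. Up to null sets, the support of $\lambda$ has a finite partition into convex cells $S$ of positive measure such that, with $\Sigma_S=\Cov(\xi\mid S)$,
\[
\E[g(\xi)\mid S]=\E g(\xi),\qquad\Sigma_S\preceq I,\qquad\sum_S\lambda(S)\,\sigma_{m+1}(\Sigma_S)\le\varepsilon.
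\]
\end{lemma}

\begin{proof}
Center $g$, and start with the support as the only cell. Suppose that a convex cell $S$ has $\int_Sg\,d\lambda=0$. Let $E$ be the span of $m+1$ leading eigenvectors of $\Sigma_S$. On the unit sphere of $E\times\R$, which has dimension $m+1$, define
\[
\Phi(\omega,t)=\int_S\operatorname{sign}(\langle\omega,\xi\rangle-t)\,\big(1,g(\xi)\big)\,\lambda(d\xi)\in\R^{m+1}.
\]
This map is odd, and it is continuous because hyperplanes are null. By the Borsuk--Ulam theorem it has a zero. The first coordinate forces $\omega\ne0$ there, so we rescale to $\|\omega\|=1$. The hyperplane cuts $S$ into convex halves $S_\pm$ of equal mass, and $g$ integrates to zero on each.

Put $\zeta=\langle\omega,\xi\rangle-t$. The means of $\zeta$ on the two halves differ by $2\E[|\zeta|\mid S]$. The law of total variance and (F3) give
\[
\tr\Sigma_S-\tfrac12\big(\tr\Sigma_{S_+}+\tr\Sigma_{S_-}\big)\ge\big(\E[|\zeta|\mid S]\big)^2\ge\kappa\Var(\zeta\mid S)\ge\kappa\,\sigma_{m+1}(\Sigma_S).
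\]
Cut every cell in this way and repeat. The average trace starts at no more than $D$ and stays nonnegative. So the averages of $\sigma_{m+1}(\Sigma_S)$ are summable over the rounds, and one of them is at most $\varepsilon$. Finally, $\Sigma_S\preceq I$ by (F3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By (F1), we may assume that $\mathcal X$ and $\mathcal Y$ are compact metric spaces. Clearly $V_n$ is nondecreasing in $n$ and $V_n\le C_0$. It remains to prove three inequalities.

\emph{Step 1: $C_0\le\II$.} For valid $c$ and any $U$ as in \eqref{eq:ii},
\[
\int c\,d\mu=\E\int c\,d\mu_U\le\E\,\MI(\Fb_{\mu_U})=\MI(X,Y\mid U).
\]

\emph{Step 2: $\mathcal L^{\rm Fed}_\mu\le\lim_nV_n(\mu)$.} Given $\nu$, let $Q$ be the product of the marginals of $\Fb_\nu$. By concavity of the minimum and \eqref{eq:dv},
\[
\int\min_lF(T_l)\,\nu(dF)\le\min_l\Fb_\nu(T_l)\le\MI(\Fb_\nu)+\min_l\ln Q(e^{T_l})\le\MI(\Fb_\nu)+\Lambda.
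\]
So $c(F)=\min_lF(T_l)-\Lambda$ is valid. The batch objective $\ell=\min_lF_n(T_l)-\Lambda$ satisfies $F^{\otimes n}(\ell)\le c(F)$ by Jensen's inequality, so it is valid too. If $|T_l|\le\beta$, then
\[
c(F)-F^{\otimes n}(\ell)\le\E\max_l|F_n(T_l)-F(T_l)|\le\beta\sqrt{L/n}.
\]

\emph{Step 3: $\II\le\sup\mathcal L^{\rm Fed}_\mu$.} Fix $b<\II(\mu)$ and $\varepsilon>0$, and take $c$ from Lemma~\ref{lem:dual}. For a product law $Q$, a federation $\nu$ and a continuous $T$, set
\[
\Psi(\nu,T)=\int\big(F(T)-c(F)\big)\,\nu(dF)-\ln Q(e^T).
\]
By (F1) and validity, $\sup_T\Psi(\nu,T)=\KL(\Fb_\nu,Q)-\int c\,d\nu\ge0$ for every $\nu$. The function $\Psi$ is continuous and affine in $\nu$, which ranges over a compact convex set. It is continuous and concave in $T$. The minimax theorem of \citet{sion} gives $\sup_T\min_\nu\Psi\ge0$. Since $\Psi$ is unchanged when a constant is added to $T$, there is a continuous $T_Q$ with
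\[
Q(e^{T_Q})=1\qquad\text{and}\qquad F(T_Q)\ge c(F)-\varepsilon\quad\text{for all }F\in\mathcal M.
\]
The open sets $\{Q':\ln Q'(e^{T_Q})<\varepsilon\}$ cover the compact set of product laws. A finite subcover gives a menu with $\Lambda\le\varepsilon$ and $\min_lF(T_l)\ge c(F)-\varepsilon$ for all $F$. Its value exceeds $b-2\varepsilon$.

The critics in Step 3 are continuous, and both terms of \eqref{eq:fed} are $1$-Lipschitz in the uniform norm. This proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:dp}}

Let $\hat F=\big((a+n)F_N^{\rm Pos}-aH\big)/n$, so that $\mathcal L^{\rm DPFed}=\min_l\hat F(T_l)-\Lambda$. Given the batch, $\hat F$ has mean $F_n$. Given $F$, it therefore has mean $F$. Jensen's inequality and Theorem~\ref{thm:main} prove $i$.

The weights sum to one and are independent of the atoms. Hence
\[
\Var\big(F_N^{\rm Pos}(T_l)\mid Z_{1:n}\big)\le\beta^2\,\E\sum_iJ_i^2=\beta^2\,\frac{(a+n)/N+1}{a+n+1}\le\beta^2\Big(\frac1N+\frac1{a+n}\Big).
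\]
By the law of total variance, $\Var(\hat F(T_l)\mid F)\le\beta^2v$, where $v$ is the square bracket in $ii$. Thus $\E\max_l|\hat F(T_l)-F(T_l)|\le\beta\sqrt{Lv}$, which gives the stated bound. For the limit, fix a menu, let $n,N\to\infty$, and take the supremum over menus using Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}

$i.$ Assume compactness as before. Let $F_1,\dots,F_K$ be the distinct client laws, fix $b<\II(\mu)$, and take $c$ from Lemma~\ref{lem:dual}. Choose a sequence $(t_j)$ dense in the unit ball of the continuous functions on $\mathcal Z$, and put
\[
d_k(F)=\sum_{j\ge1}2^{-j}\big(F(t_j)-F_k(t_j)\big)^2.
\]
This function is continuous, vanishes only at $F_k$, and is the $F^{\otimes2}$-expectation of a bounded kernel. For $\varepsilon,t>0$, the function
\[
\tilde c(F)=\sum_{k=1}^Kc(F_k)\prod_{j\ne k}\frac{d_j(F)}{d_j(F_k)}-\varepsilon-t\prod_{k=1}^Kd_k(F)
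\]
is therefore the expectation of a bounded function of $2K$ observations. It satisfies $\tilde c(F_k)=c(F_k)-\varepsilon$. By continuity, $\tilde c\le c$ on an open neighborhood of $\{F_1,\dots,F_K\}$, for all $t$. Off that neighborhood $\prod_kd_k$ is bounded away from zero, so $\tilde c\le c$ everywhere when $t$ is large. Then $\tilde c$ is valid and has value above $b-\varepsilon$.

$ii.$ Consider clients with $X=Y\sim\mathrm{Bernoulli}(t)$, and identify a federation of such clients with a law on $[0,1]$. Let $\mathrm{Ent}$ be the binary entropy function. Conditioning reduces entropy, so $U=F$ is optimal in \eqref{eq:ii} and $\II(\nu)=\int\mathrm{Ent}\,d\nu$.

Let $\mu$ have $K$ distinct atoms $t_k\in(0,1)$ with positive weights. The map from weights and atoms to the moments of orders $0,\dots,2K-1$ has a nonsingular Jacobian, of confluent Vandermonde type. So for small $\eta>0$, some positive measure on $K$ points of $(0,1)$ has the same moments of these orders as $\mu-\eta\delta_0$. Adding $\eta\delta_0$ gives a law $\mu'$ that charges $0$ and shares these moments with $\mu$.

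Let $q$ be the polynomial of degree at most $2K-1$ that agrees with $\mathrm{Ent}$ and its derivative at every $t_k$. The derivative of $\mathrm{Ent}$ of order $2K$ is negative on $(0,1)$. By the remainder formula for Hermite interpolation, $\mathrm{Ent}<q$ on $[0,1]$ except at the $t_k$. Hence
\[
\II(\mu')<\int q\,d\mu'=\int q\,d\mu=\II(\mu).
\]
The expectation of an objective with batch size $2K-1$ is a polynomial in $t$ of degree at most $2K-1$. It has the same value on $\mu$ and $\mu'$. Therefore $V_{2K-1}(\mu)=V_{2K-1}(\mu')\le\II(\mu')<\II(\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

$i.$ The lower bound follows from $C_m\ge C_0$ and Theorem~\ref{thm:main}. For the upper bound, run a valid protocol on $\mu$, obtaining $g$ and $c$. Take any $U$ as in \eqref{eq:ii} with $\MI(X,Y\mid U)<\infty$, and define
\[
\Gamma(u)=\int g\,d\mu_u\in\R^m,\qquad\Delta(u)=\int c\,d\mu_u-\MI(\Fb_{\mu_u}).
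\]
By (F2), there are finitely many points $u_i$ with $\Delta(u_i)$ finite, and a probability vector $w$, such that $\sum_iw_i\Gamma(u_i)=\int g\,d\mu$ and $\sum_iw_i\Delta(u_i)=\E\Delta(U)$.

Maximize $\sum_iw_i\Delta(u_i)$ over probability vectors satisfying the first of these conditions. This linear program has $m+1$ equality constraints, so some optimal $w$ has at most $m+1$ nonzero entries. For that $w$, the federation $\nu=\sum_iw_i\mu_{u_i}$ matches $\mu$. Consequently,
\[
B(\mu)-\MI(X,Y\mid U)=\E\Delta(U)\le\sum_iw_i\Delta(u_i)\le\MI(\Fb_\nu)-\sum_iw_i\,\MI(\Fb_{\mu_{u_i}}).
\]
Draw an index $\iota\sim w$ and then $(X',Y')\sim\Fb_{\mu_{u_\iota}}$. The chain rule gives $\MI(X',Y')\le\MI(X',\iota)+\MI(X',Y'\mid\iota)$. So the right side above is at most the entropy of $w$, which is at most $\ln(m+1)$.

$ii.$ Let $A$ be a finite random variable with entropy $t$. Take $m+1$ equally weighted clients, where client $k$ has the law $F_k$ of $X=Y=(k,A)$. Then $\MI(X,Y\mid U)$ equals $t$ plus the conditional entropy of the client index. Thus $\II(\mu)=t$, and the pooled MI is $t^*=t+\ln(m+1)$.

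Share $g_j=\mathbf 1\{F=F_j\}$ for $j\le m$. Output $0$ unless every answer equals $1/(m+1)$. In that case, use
\[
c(F)=t^*-\varepsilon-(t^*/\eta_0)\,\mathbf 1\big\{F\notin\{F_1,\dots,F_{m+1}\}\big\}.
\]
If a matching $\nu$ puts mass $\eta$ outside these laws, then $\Fb_\nu$ is within $\eta$ of $\Fb_\mu$ in total variation. By continuity of MI on finite alphabets, we can choose $\eta_0>0$ so that $\MI(\Fb_\nu)\ge t^*-\varepsilon$ when $\eta\le\eta_0$. When $\eta>\eta_0$, the output is negative. The protocol is therefore valid, and $B(\mu)=t^*-\varepsilon$ with $\varepsilon>0$ arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}

$i.$ For every $P\in\mathcal M$,
\begin{equation}\label{eq:polar}
\|P(\phi)\|^2=\langle P(\phi_1),P(\phi_2)\rangle+\tfrac14\|P(\phi_1)-P(\phi_2)\|^2\ge(P_X\otimes P_Y)(e^T)>0.
\end{equation}
The sum $\sum_js_j^2$ is distributed as $\|\Fb_\nu(\phi)\|^2\chi_m^2$. The variable $\ln\chi_m^2$ has mean $\psi(m/2)+\ln2$ and variance $\psi'(m/2)$. Hence $\E B(\nu)=\Fb_\nu(T)-\ln\|\Fb_\nu(\phi)\|^2$, and the error has the stated law. By \eqref{eq:polar} and \eqref{eq:dv}, $\E B(\nu)\le\MI(\Fb_\nu)$.

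$ii.$ The MI is the supremum of the MI of finite quantizations. Choose quantizers $i(x)$ and $j(y)$ whose joint table $q$ has positive marginals and $\MI(q)>b$. Put
\[
\varrho(i,j)=(1-\varepsilon)\frac{q(i,j)}{q_X(i)q_Y(j)}+\varepsilon,\qquad T(x,y)=\ln\varrho\big(i(x),j(y)\big).
\]
Then $P(T)\ge\MI(q)+\ln(1-\varepsilon)>b$ for small $\varepsilon>0$. Moreover $\sum_iq_X(i)\varrho(i,j)=\sum_jq_Y(j)\varrho(i,j)=1$. With $\mathbf e_i$ the standard basis vectors, define
\[
\phi_1(x)=\big(1,\ \mathbf e_{i(x)}-q_X\big),\qquad\phi_2(y)=\big(1,\ \varrho(\cdot,j(y))-\mathbf 1\big).
\]
The first sum identity gives $\langle\phi_1,\phi_2\rangle=e^T$. The second gives $P(\phi_2)=(1,0)=P(\phi_1)$. So $\|P(\phi)\|=1$, and $\E B(\nu)=P(T)>b$ whenever $\Fb_\nu=P$. \qed

\subsection{Proof of Theorem~\ref{thm:dir}}

$i.$ Take $U=F$. The MI of a DP draw is at most the entropy of its stick-breaking weights. A size-biased weight has the law of $V\sim\mathrm{Beta}(1,\alpha)$, so the expected entropy is $-\E\ln V=\psi(\alpha+1)-\psi(1)$. Now apply Theorem~\ref{thm:log}.

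\paragraph{Local expansion.}
For the remaining parts, write $F=P\cdot(1+h)$, where $h$ lies in the space of centered functions in $L^2(P)$. This space has dimension $D=|\mathcal Z|-1$. Let $\Pi_X$ and $\Pi_Y$ be the conditional expectations given $X$ and $Y$. Put $\mathsf A=\mathrm{Id}-\Pi_X-\Pi_Y$, and let $T^*$ be the logarithm of \eqref{eq:svd}. Expanding the three entropies in the MI gives
\begin{equation}\label{eq:taylor}
\Big|\MI(F)-\MI(P)-\langle T^*,h\rangle-\tfrac12\langle h,\mathsf Ah\rangle\Big|\le\kappa_P\|h\|^3.
\end{equation}
One constant $\kappa_P$ works for all $F$, because MI is smooth near $P$ and bounded elsewhere.

Since $\Pi_Yf_k=\rho_k\tilde f_k$ and $\Pi_X\tilde f_k=\rho_kf_k$, we have $\mathsf A(f_k\pm\tilde f_k)=\mp\rho_k(f_k\pm\tilde f_k)$. The operator $\mathsf A$ vanishes on functions of $x$ alone, or of $y$ alone, that are orthogonal to the canonical functions. It is the identity on the orthogonal complement of the additive functions. So its negative eigenvalues are exactly $-\rho_1,\dots,-\rho_R$, with orthonormal eigenvectors $e_k=(f_k+\tilde f_k)/\sqrt{2+2\rho_k}$.

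Under $\mu_\alpha$, the Dirichlet moment formulas give $\E h=0$, $\Cov(h)=\mathrm{Id}/(\alpha+1)$ and $\E\|h\|^4=O(\alpha^{-2})$.

\paragraph{Proof of $ii$.}
If $m\ge R$, share $s_k=\Fb_\nu(f_k)$ for $k\le R$, and output $\Fb_\nu(T^*)-\sum_k\rho_ks_k\Fb_\nu(\tilde f_k)$. This is the left side of \eqref{eq:dv} for the law $\Fb_\nu$ and the critic $T^*$, so it is valid. On $\mu_\alpha$ it equals $\MI(P)$.

If $m<R$, take any valid protocol. There is a unit vector $e$ in the span of $e_{1:R}$ with $\int\langle h,e\rangle\,g\,d\mu_\alpha=0$, since this imposes only $m$ linear conditions. For $0<t\le1/\max\|h\|$, the federations $\nu_\pm=(1\pm t\langle h,e\rangle)\mu_\alpha$ match $\mu_\alpha$ and average to it. Their pooled laws correspond to $h=\pm te/(\alpha+1)$. By \eqref{eq:match} and \eqref{eq:taylor},
\[
B(\mu_\alpha)\le\MI(P)-\frac{\rho_Rt^2}{2(\alpha+1)^2}+\frac{\kappa_Pt^3}{(\alpha+1)^3}.
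\]
For small $t$, this is a positive gap that does not depend on the protocol.

\paragraph{Proof of $iii$: construction.}
By $ii$, we may assume that $m<R$. Share $g_k=\langle h,e_k\rangle$ for $k\le m$, and use
\[
c(F)=\MI(P)+\langle T^*,h\rangle-\frac12\sum_{k\le m}\rho_ks_k^2-\frac12\sum_{k>m}\rho_k\langle h,e_k\rangle^2-\kappa_P\|h\|^3.
\]
For fixed $s$, this is concave in $F$, so $\int c\,d\nu\le c(\Fb_\nu)$. At $F=\Fb_\nu$ we have $\langle h,e_k\rangle=s_k$ for $k\le m$, and \eqref{eq:taylor} gives $c(\Fb_\nu)\le\MI(\Fb_\nu)$. The protocol is valid, and
\[
B(\mu_\alpha)=\MI(P)-\frac1{2(\alpha+1)}\sum_{k>m}\rho_k-O(\alpha^{-3/2}).
\]

\paragraph{Proof of $iii$: converse.}
Identify a client with the coordinate vector $\xi\in\R^D$ of $\sqrt\alpha\,h$, in an orthonormal basis that begins with $e_{1:R}$. The density of $\xi$ is proportional to $\prod_z(1+h(z))^{\alpha P(z)-1}$. This expression tends to $e^{-\|\xi\|^2/2}$ uniformly on compact sets. The laws are tight, so the normalized densities converge in the same sense to the standard Gaussian density.

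Fix $M>0$ and $\eta\in(0,1)$. Let $\gamma$ be the standard Gaussian law, let $\gamma_M$ be $\gamma$ conditioned on $[-M,M]^D$, and put $w=(1-\eta)\gamma([-M,M]^D)$. For all large $\alpha$, we can write
\[
\mu_\alpha=w\gamma_M+(1-w)\lambda'
\]
with $\lambda'$ a probability measure. Both $\mu_\alpha$ and $\gamma_M$ are centered, so $\lambda'$ is centered too.

Take any valid protocol, with statistics $g$ on $\mu_\alpha$. Apply Lemma~\ref{lem:cells} to the vector $\xi_{1:R}$ under $\gamma_M$ and to the function $\E_{\gamma_M}[g\mid\xi_{1:R}]$. For each cell $S$, let $\pi_S$ be its probability, let $z_S\in[-M,M]^R$ be its mean, and define
\[
\nu_S=w\,\gamma_M(\,\cdot\mid\xi_{1:R}\in S)+(1-w)\lambda'.
\]
Each $\nu_S$ matches $\mu_\alpha$, and $\sum_S\pi_S\nu_S=\mu_\alpha$. Under $\gamma_M$ the coordinates are independent and centered. So the pooled law of $\nu_S$ corresponds to $h=w\alpha^{-1/2}\sum_{k\le R}z_{S,k}e_k$. The linear terms in \eqref{eq:taylor} average to zero, and \eqref{eq:match} gives
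\[
\MI(P)-B(\mu_\alpha)\ge\frac{w^2}{2\alpha}\sum_S\pi_S\sum_{k\le R}\rho_kz_{S,k}^2-\kappa_P\Big(\frac{M^2R}{\alpha}\Big)^{3/2}.
\]

Let $v_M$ be the variance of one coordinate under $\gamma_M$. Then $\sum_S\pi_Sz_{S,k}^2=v_M-\sum_S\pi_S(\Sigma_S)_{kk}$. By von Neumann's trace inequality and $\Sigma_S\preceq I$,
\[
\sum_{k\le R}\rho_k(\Sigma_S)_{kk}\le\sum_{k\le R}\rho_k\sigma_k(\Sigma_S)\le\sum_{k\le m}\rho_k+R\,\sigma_{m+1}(\Sigma_S).
\]
Let $\varepsilon\to0$ in Lemma~\ref{lem:cells}. The resulting bound does not depend on the protocol, so
\[
\liminf_{\alpha\to\infty}\ 2\alpha\big(\MI(P)-C_m(\mu_\alpha)\big)\ge w^2\Big(v_M\sum_{k\le R}\rho_k-\sum_{k\le m}\rho_k\Big).
\]
As $M\to\infty$ and $\eta\to0$, both $w$ and $v_M$ tend to one. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

$i.$ Suppose that $\tau\ge2\rho$. We can then write $(\theta_X,\theta_Y)=(W,W)+(A_X,A_Y)$, where $W\sim N(0,\rho I_d)$ and $(A_X,A_Y)$ is an independent centered Gaussian vector with covariance
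\[
\begin{pmatrix}\tau-\rho&-\rho\\-\rho&\tau-\rho\end{pmatrix}\otimes I_d\succeq0.
\]
Given $W$, the vectors $X$ and $Y$ are independent with law $N(W,vI_d)$, where $v=1+\tau-\rho$. The choice $U=W$ shows that $\II(\mu)=0$.

Conversely, suppose that $\II(\mu)=0$. By (F1) and Lemma~\ref{lem:dual}, some $U$ makes $X$ and $Y$ conditionally independent. For the first coordinates,
\[
0=\Cov(X_1,Y_1\mid U)=\rho+\Cov(\theta_{X,1},\theta_{Y,1}\mid U).
\]
Hence $\Var(\theta_{X,1}-\theta_{Y,1}\mid U)=\Var(\theta_{X,1}+\theta_{Y,1}\mid U)+4\rho\ge4\rho$. The expectation of the left side is at most $2\tau$, so $\tau\ge2\rho$.

$ii.$ The logarithmic bound follows from $i$ and Theorem~\ref{thm:log}. For the linear bound, take a valid protocol with statistics $g$. If $m<d$, apply Lemma~\ref{lem:cells} to $\xi=W/\sqrt\rho$ and the function $\E[g(F)\mid\xi]$. If $m\ge d$, use the single cell $\R^d$. In both cases the federations $\nu_S=\operatorname{law}(F\mid\xi\in S)$ match $\mu$, and the average of $\tr\Sigma_S$ is at most $m+d\varepsilon$.

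Condition on one cell. Then $X$ and $Y$ are obtained from $W$ by adding independent $N(0,vI_d)$ noises. By joint convexity of the divergence, adding this noise to two laws leaves a divergence of at most $\mathcal W_2^2/(2v)$ between them. Using this fact and then (F3) for the law of $W$ on the cell,
\begin{align*}
\MI(\Fb_{\nu_S})=\E\,\KL(P_{Y|X},P_Y)&\le\frac1{2v}\,\E\,\mathcal W_2^2(P_{W|X},P_W)\\
&\le\frac\rho v\,\E\,\KL(P_{W|X},P_W)=\frac\rho v\,\MI(W,X)\le\frac{\rho^2}{2v^2}\tr\Sigma_S.
\end{align*}
The last step is the Gaussian channel bound $\MI(W,X)\le\tr\Cov(W)/(2v)$. Since $\rho/v=r/(1-r)$, applying \eqref{eq:match} and letting $\varepsilon\to0$ gives $B(\mu)\le mr^2/(2(1-r)^2)$. The final inequality of the theorem follows from $\MI(\Fb_\mu)\ge dr^2/2$. \qed

\section{Limitations}

The converse results concern bounds that remain valid when the client population changes. If the participation weights of $K$ identified clients are known, they act as $K-1$ shared statistics, as in Remark~\ref{rem:id}. The results do not restrict estimators that make no lower-bound guarantee, and they say nothing about the downstream quality of learned representations.

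The positive results are statements about expected objectives with suitably chosen critics. We do not bound the size of a nearly optimal menu or the cost of computing $\Lambda$, and we report no experiments. The DP prior is compatible with validity in \eqref{eq:dpfed}, but we do not claim that it improves on the empirical distribution. The variance in Theorem~\ref{thm:sketch} is that of the sketch alone, and sampling error must be added to it.

\end{document}
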